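# A Sharp Risk Threshold for Gradient Guided Diffusion in Chance Constrained Programming with Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model of a nonconvex chance-feasible set can be guided toward low cost. We determine how much violation probability must be given up for guidance to match, efficiently, the best point in the model's support. The scenario constraints are convex, and the objective is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. The model is supported on points of risk at most $\rho$ in the unit ball, and its unguided score has uniformly bounded error.

First, $O(L/\varepsilon)$ forward calls give a point that costs at most $\varepsilon$ more than this benchmark and is within distance $\varepsilon$ of a point of risk at most $\lceil\kappa\rceil\rho$. Second, the factor $\lceil\kappa\rceil$ is exact. For small $\rho$ and $\varepsilon$, any smaller factor requires exponentially many evaluations of the objective in the worst case, even if the chance constraint is fully known. Third, for a quadratic objective with Hessian eigenvalues $\lambda_i$, the factor improves, up to lower-order terms, to
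$$\kappa_{\rm eff}=\min_{\tau>0}\Big\{\tau+\sum_i\big(1-\sqrt{\tau\mu/\lambda_i}\big)_+^2\Big\}.$$
For methods that see the constraint only through polynomially many score calls, this is asymptotically optimal when $\rho\le1/n$, $\kappa$ is polynomial in the dimension $n$, $\kappa_{\rm eff}\to\infty$, and $\omega(\log n)$ eigenvalues equal $(1+o(1))\mu$.

## 1 Introduction

### 1.1 Problem formulation

We study the chance constrained program (CCP)
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\mathcal X_\rho=\{x: V(x)\le\rho\},\qquad V(x)=1-\mathrm{Prob}_h\{g(x,h)\ge0\}.\tag{1}$$
The random vector $h$ has an arbitrary unknown law, and $V(x)$ is the *risk* of $x$.

**Assumption 1.** Each set $\{x:g(x,h)\ge0\}$ is closed and convex. The objective is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu$.

Under this assumption $\mathcal X_\rho$ can still have exponentially many components. We are given a diffusion model of a distribution $p$ with compact support $\mathcal D\subset\mathcal X_\rho$. As in Zhang, Wang and Liu (2025), the benchmark is
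$$f^*=f(x^*),\qquad x^*\in\arg\min_{x\in\mathcal D}f(x).$$
It is the optimal value of (1) whenever $\mathcal D$ contains an optimizer, for instance when $\mathcal D=\mathcal X_\rho$. For $\alpha\ge1$, call $x$ an **$(\alpha,\varepsilon)$-solution** if
$$\operatorname{dist}(x,\mathcal X_{\alpha\rho})\le\varepsilon\quad\text{and}\quad f(x)\le f^*+\varepsilon .$$
We call $\alpha$ the *risk factor*. To meet a prescribed risk $\rho$, one uses the model conditioned on $\rho/\alpha$ and competes with the benchmark at that level.

### 1.2 Related works

Classical methods for (1) use convex restrictions (Nemirovski and Shapiro, 2006) or sampled constraints (Campi and Garatti, 2008). The standard guarantee for the latter matches the optimal cost with a risk factor of order $n$.

GGDOpt (Zhang, Wang and Liu, 2025) learns the feasible set with a diffusion model and steers it by first- or second-order guidance. Unlike the method of Guo et al. (2024), it needs no backpropagation through the network. Its guarantees concern the continuous reverse process and presuppose an accurate *guided* score. Liu et al. (2026) use particle reweighting instead, with an error bound that contains an unquantified particle constant. R. Zhang et al. (2026) treat the denoiser as a projection and obtain rates on convex feasible regions. On the negative side, sampling a quadratically tilted diffusion model is intractable in general (Gupta et al., 2024; Moitra, Risteski and Rohatgi, 2026).

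These works leave the following question: **how much risk must be conceded for a polynomial amount of guidance to reach the globally optimal cost?**

The closest results concern sparse optimization, where support size plays the role of risk. Shalev-Shwartz, Srebro and Zhang (2010) lose a factor $O(\kappa\log(1/\varepsilon))$. Axiotis and Sviridenko (2022) obtain $O(\kappa)$ for sparsity and $O(\kappa+\log(1/\varepsilon))$ for rank. Lin, Mirrokni and Woodruff (2026) rule out sublinear powers of $\kappa$ under a small-set expansion hypothesis. Those results allow restricted condition numbers, but they rely on coordinate or matrix structure that a learned feasible set lacks.

### 1.3 Our contributions

The upper bounds use Assumption 1 and the bounded support and score error of Assumption 2 below.

- **A dimension-free global guarantee.** The average of $\lceil\kappa\rceil$ suitably chosen denoiser outputs is a $(\lceil\kappa\rceil,\varepsilon)$-solution. Finding it takes $O(L/\varepsilon)$ forward calls, whatever the shape of $\mathcal D$.
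- **The exact cost–risk curve.** For small $\rho$, the least worst-case excess cost attainable at risk factor $\alpha$ with subexponentially many evaluations is $\frac12(L/\lfloor\alpha\rfloor-\mu)_+$. The lower bound permits unlimited training on the constraint.
- **The value of second-order information.** Given a Hessian bound, the factor $\kappa$ can be replaced by $\kappa_{\rm eff}$ plus lower-order terms. The main tool is an approximate Carathéodory lemma with nonnegative weights and leading constant one.
- **A lower bound for every Hessian.** For score-only access and $\rho\le1/n$, the same formula limits all methods making $e^{O(r)}$ calls with a small enough constant in the exponent, once $\mu$ is replaced by the $r$-th smallest eigenvalue.

### 1.4 Organization

Section 2 gives a convex reformulation, and Section 3 builds the algorithms on it. Section 4 states the upper and lower bounds, Section 5 evaluates them on examples, and Section 6 concludes. Limitations and proofs are in the appendices.

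## 2 Problem reformulation via mixtures

A scenario satisfied by $x_1,\dots,x_k$ is satisfied by their convex hull. The union bound therefore gives
$$x_1,\dots,x_k\in\mathcal X_\rho\quad\Longrightarrow\quad\operatorname{conv}\{x_1,\dots,x_k\}\subset\mathcal X_{k\rho}.\tag{2}$$
It thus suffices to find a cheap convex combination of few points of $\mathcal D$. If there are several chance constraints, (2) applies to each separately, so the upper bounds below do not depend on their number.

### 2.1 Diffusion models

Let $p_t=p*\mathcal N(0,tI)$. Other Gaussian noise schedules reduce to this one by rescaling. Let $\mathbb B$ be the closed unit ball.

**Assumption 2.** We have $\mathcal D\subset\mathcal X_\rho\cap\mathbb B$. For some finite $\delta$, the learned score satisfies
$$\|\hat s(z,t)-\nabla\log p_t(z)\|\le\delta\quad\text{for all } z \text{ and } t>0 .$$

Theorem 2 of Zhang, Wang and Liu makes this type of assumption for the guided score. We need it only for the unguided score. The model's coverage of $x^*$ is measured by
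$$\Lambda(\sigma)=-\log p\{x:\|x-x^*\|\le\sigma\}<\infty .$$
For an empirical distribution on $N$ points, $\Lambda\le\log N$. The algorithm needs upper bounds on $\delta$ and $\Lambda$ to choose its noise level. They do not affect the number of calls.

### 2.2 Gradient guidance

For points $y_j$ with probability weights $w_j$, put $m=\sum_jw_jy_j$ and $\mathrm{Var}(w)=\sum_jw_j\|y_j-m\|^2$. With the convex function $\varphi=f-\frac\mu2\|\cdot\|^2$, define
$$F(w)=f(m)+\frac\mu2\mathrm{Var}(w)=\varphi(m)+\frac\mu2\sum_jw_j\|y_j\|^2.\tag{3}$$
This functional is convex in $w$ and equals $f$ at point masses. It is a form of the quadratic envelope (Carlsson, 2019).

Minimizing its linearization over $\mathcal D$ amounts to finding the point of $\mathcal D$ nearest to $m-\nabla f(m)/\mu$. A denoiser at low noise does this approximately. The variance term then provides a budget for replacing $m$ by a combination of few points.

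## 3 Guided averaging for CCP

### 3.1 Stage 1: candidate generation

Fix $\varepsilon,\zeta\in(0,1)$, and let $G$ bound $\|\nabla f\|$ on $\mathbb B$. Set
$$M=\Big\lceil\frac{32L}{\varepsilon}\Big\rceil,\qquad\sigma=\frac{\varepsilon}{100(1+L+G)},$$
and choose $t>0$ with
$$t\delta\le\sigma,\qquad2t\Lambda(\sigma)\le\sigma^2,\qquad nMt\le\zeta\sigma^3.\tag{4}$$
The first stage is the Frank–Wolfe method (see Jaggi, 2013) applied to (3).

> **Algorithm 1 (candidate generation).** Set $m_0=0$. For $j=1,\dots,M$:
>
> 1. Draw $\xi_j$ uniformly from $\mathbb B$ and put $z_j=m_{j-1}-\nabla f(m_{j-1})/\mu+\sigma\xi_j$.
> 2. Let $y_j$ be the projection of $z_j+t\hat s(z_j,t)$ onto $\mathbb B$.
> 3. Put $m_j=(1-\beta_j)m_{j-1}+\beta_jy_j$, where $\beta_j=2/(j+1)$.
>
> Return the $y_j$ with weights $w_j=2j/(M(M+1))$ and mean $m=m_M$.

The perturbation $\xi_j$ makes it unlikely that the denoiser averages distant parts of $\mathcal D$.

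### 3.2 Stage 2: first-order selection

The following rule is the greedy form of Maurey's sampling argument (Pisier, 1981).

> **Algorithm 2 (selection of $k$ candidates).** Start from $d=0$. Repeat $k$ times: replace $d$ by the vector $d'=d+(y_j-m)/k$ that minimizes $\langle\nabla f(m),d'\rangle+\frac L2\|d'\|^2$ over $j$. Return $m+d$.

### 3.3 Stage 2 with second-order information

When only some directions have high curvature, unequal weights do better. For vectors $v_1,\dots,v_M,b$, an integer $k\ge1$, and $\gamma\in\mathbb R_+^M$, define $A(\gamma)=\sum_j\gamma_jv_jv_j^\top$ and
$$Q(\gamma)=\min\Big\{\Big\|b-\sum_ja_jv_j\Big\|^2+\sum_{j:\gamma_j>0}\frac{a_j^2}{\gamma_j}\ :\ a\ge0,\ a_j=0\text{ if }\gamma_j=0\Big\}.$$
Let $Z_\gamma$ be a sum of independent Bernoulli variables, one of mean $\lambda/(1+\lambda)$ for each eigenvalue $\lambda$ of $A(\gamma)$. Put $\pi(\gamma)=\Pr\{Z_\gamma>k\}$.

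**Lemma 1.** Suppose $Q(\gamma)+c\,\pi(\gamma)<c$ for some $\gamma$ and $c>0$. Then a nonnegative combination of at most $k$ of the $v_j$ has squared distance less than $c$ from $b$.

For signed combinations, such bounds follow from determinantal sampling (Deshpande et al., 2006; Dereziński, Khanna and Mahoney, 2020). Signed weights cannot be used in (2). Hayakawa, Oberhauser and Lyons (2022) give related spectral bounds for quadrature with positive weights.

Lemma 1 shows that nonnegativity costs nothing in the determinantal bound. Its proof combines a determinantal potential with the deletion step of Wolfe (1976). It is constructive, with at most $3M$ updates and no further network calls.

## 4 Convergence analysis

### 4.1 Global error bounds

Assumptions 1 and 2 are in force throughout this subsection.

**Theorem 1.** Algorithm 1 makes $M=\lceil32L/\varepsilon\rceil$ score calls and returns $F(w)\le f^*+\varepsilon/2$. With probability at least $1-\zeta$, every $y_j$ is within distance $\varepsilon$ of $\mathcal D$.

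**Theorem 2.** For every integer $k\ge1$, with probability at least $1-\zeta$ the output $x$ of Algorithm 2 satisfies
$$\operatorname{dist}(x,\mathcal X_{k\rho})\le\varepsilon,\qquad f(x)\le f^*+\frac12\Big(\frac Lk-\mu\Big)_++\varepsilon .$$
In particular, $k=\lceil\kappa\rceil$ gives a $(\lceil\kappa\rceil,\varepsilon)$-solution.

For the second-order result, define
$$K(u)=\Big\lfloor u+2+3\sqrt{(u+2)\log(4u+8)}\Big\rfloor,$$
so that $K(u)=(1+o(1))u$ as $u\to\infty$.

**Theorem 3.** Suppose a known matrix $H\succeq\mu I$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, satisfies
$$f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\tfrac12d^\top Hd\quad\text{for all }x,d.$$
Put
$$\kappa_{\rm eff}=\min_{\tau>0}\Big\{\tau+\sum_{i=1}^n\big(1-\sqrt{\tau\mu/\lambda_i}\big)_+^2\Big\}.$$
The same $M$ calls yield a $(K(\kappa_{\rm eff}),\varepsilon)$-solution with probability at least $1-\zeta$.

Additional calls can remove the influence of the smallest eigenvalues. For $H\succ0$ and $1\le r<n$, let $\mu_r=\lambda_{n-r+1}$ and
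$$\kappa_r(H)=\min_{\tau>0}\Big\{\tau+\sum_{i=1}^{n-r}\big(1-\sqrt{\tau\mu_r/\lambda_i}\big)_+^2\Big\}.\tag{5}$$

**Corollary 1.** If $f$ is quadratic with Hessian $H\succ0$, a $(K(\kappa_r+1),\varepsilon)$-solution can be found with probability at least $1-\zeta$ using at most
$$\lceil64\lambda_1/\varepsilon\rceil\,\big(1+2\sqrt{\mu_r/\varepsilon}\big)^{r-1}$$
score calls.

The distance tolerance can be removed if a ball $x^\circ+R\,\mathbb B\subset\mathcal X_0$ is known. Indeed, if $\operatorname{dist}(x,\mathcal X_{k\rho})\le\varepsilon$, then $(Rx+\varepsilon x^\circ)/(R+\varepsilon)$ is a convex combination of a point of $\mathcal X_{k\rho}$ and a point of that ball. It therefore lies in $\mathcal X_{k\rho}$, and it is within $\varepsilon\|x-x^\circ\|/R$ of $x$.

### 4.2 Matching lower bounds

In the first model the chance constraint is fully known and computation is free. Only *local queries* to $f$ are counted. Such a query at $x$ may return any information determined by $f$ in arbitrarily small neighborhoods of $x$, including its value and derivatives.

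**Theorem 4.** Fix $0<\mu\le L$, $\alpha\ge1$ and $\eta\in(0,1)$. There are $c,\rho_0>0$ such that the following holds for all large $n$ and all $\rho\in(0,\rho_0]$. There is a chance constraint with polyhedral scenario sets and a finite set $\mathcal D=\mathcal X_\rho\subset\mathbb B$ of size at most $e^n$. For every randomized algorithm making at most $e^{cn}$ local queries, some $f$ satisfying Assumption 1 makes its output $x$ obey
$$\Pr\Big\{\operatorname{dist}(x,\mathcal X_{\alpha\rho})\le\eta,\ \ f(x)<f^*+\frac12\Big(\frac L{\lfloor\alpha\rfloor}-\mu\Big)-2L\eta\Big\}\le e^{-cn}.$$

This covers an entire pipeline of data generation, training and guidance, even with exact models of all the sets $\mathcal X_{\rho'}$.

In the second model the objective is a known quadratic. The constraint is seen only through $\hat s$, as in the sampling stage of GGDOpt.

**Theorem 5.** Let $f(x)=\frac12x^\top Hx$ for any $H\succ0$. Let $1\le r<n$, $\eta\in(0,1)$, $\delta\in(0,1]$ and $\rho\in(0,1/n]$. Suppose
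$$1\le\lfloor\alpha\rfloor\le(1-\eta)\kappa_r(H),\qquad\varepsilon\le\frac{\eta\mu_r}{100(1+\lambda_1)}.$$
For every randomized algorithm making at most $T$ score calls, at arbitrary points and noise levels, there is an instance on which it returns an $(\alpha,\varepsilon)$-solution with probability at most
$$(T+1)e^{-\eta^2r/6000}.$$
The instance satisfies Assumptions 1 and 2, with $\Lambda\le r\log3+\log(60/(\eta\delta))$.

**Corollary 2.**

1. Fix $\mu$ and $L$. The factor $\lceil\kappa\rceil$ is attained with $O(L/\varepsilon)$ score calls and gradients. Every factor $1\le\alpha<\lceil\kappa\rceil$ requires $e^{\Omega(n)}$ local queries for sufficiently small constants $\rho,\varepsilon$.
2. Consider Hessians with $\lambda_n=\mu=1$, $\lambda_1\le n^{O(1)}$, $\kappa_{\rm eff}\to\infty$, and $\omega(\log n)$ eigenvalues equal to $1+o(1)$. Let $f=\frac12x^\top Hx$ and $\rho\le1/n$. In the model of Theorem 5, the least factor attainable with polynomially many calls at every inverse-polynomial accuracy is $(1+o(1))\kappa_{\rm eff}$.

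## 5 Examples

### 5.1 Isotropic quadratic cost

The linear benchmark of GGDOpt has cost $\frac12\|x\|^2+b^\top x$, so $\kappa=1$ and no risk is lost. This case is isolated. For every $\kappa\in(1,2]$, the worst-case factor is exactly $2$.

### 5.2 Portfolio selection with a factor model

Suppose a mean–variance objective has Hessian $BB^\top+\Delta$, where $B$ has $q$ columns and $\mu I\preceq\Delta\preceq\kappa_0\mu I$. At most $q$ eigenvalues exceed $\kappa_0\mu$. Taking $\tau=\kappa_0$ gives $\kappa_{\rm eff}\le\kappa_0+q$, regardless of the number of assets or the strength of the factors.

### 5.3 A decaying spectrum

Let $\lambda_i=n/i$, so $\kappa=n$. For $\tau\ge1$, comparison with an integral gives
$$\sum_i\big(1-\sqrt{\tau i/n}\big)_+^2=\frac n{6\tau}+O(1).$$
For $\tau<1$ the sum is $\Omega(n)$. The threshold in Corollary 2(2) is therefore $(1+o(1))\sqrt{2n/3}$.

## 6 Conclusion

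Under Assumptions 1 and 2, guided diffusion matches the best point of a nonconvex support with a dimension-free number of calls, at a price in risk. The worst-case price is exactly $\lceil\kappa\rceil$. For quadratics accessed as in Theorem 5, it is governed by the spectral formula (5).

# Technical Appendices

## A Limitations and future works

The upper bounds count calls to a trained model. They do not bound the cost of training it to uniform accuracy, which is stronger than the mean-square accuracy sought by score matching. They also cannot promise the optimum of (1) if the model's support misses it.

Theorem 5 does not cover methods that evaluate $g$ after training. Its risk factor differs from that of Corollary 1 by an additive $O(1+\sqrt{\kappa_r\log(2+\kappa_r)})$. The exponents in the two call counts differ by a factor depending on $\eta$ and $\log(\mu_r/\varepsilon)$.

## B Proofs of the upper bounds

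These proofs use only $x^*\in\mathcal D$, not its minimality.

### B.1 Proof of Theorem 1

**One call.** Condition on the past. Write $m=m_{j-1}$, $z=m-\nabla f(m)/\mu$ and $z'=z+\sigma\xi_j$. Let $\nu$ be the posterior proportional to $e^{-U(x)}p(dx)$, where $U(x)=\|x-z'\|^2/(2t)$, and let $\bar y(z')\in\mathbb B$ be its mean. Differentiation under the integral gives
$$\bar y(z')=z'+t\nabla\log p_t(z'),\qquad\nabla\bar y(z')=\operatorname{Cov}(\nu)/t .$$
Projection onto $\mathbb B$ is nonexpansive, so $\|y_j-\bar y(z')\|\le t\delta\le\sigma$.

Since $\|\bar y\|\le1$, the divergence theorem on the ball $z+\sigma\mathbb B$ gives
$$\mathbb E_{\xi_j}\operatorname{tr}\operatorname{Cov}(\nu)=t\,\mathbb E_{\xi_j}\operatorname{div}\bar y(z')\le nt/\sigma .$$
By Markov's inequality and (4), the trace exceeds $\sigma^2$ with probability at most $\zeta/M$. Otherwise some point of $\mathcal D$ is within $\sigma$ of $\bar y(z')$, and $\operatorname{dist}(y_j,\mathcal D)\le2\sigma\le\varepsilon$. A union bound proves the second assertion.

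Next, $\mathrm{KL}(\nu\|p)\ge0$ means $\mathbb E_\nu U\le-\log\mathbb E_pe^{-U}$. Use Jensen's inequality, and restrict the last expectation to $x^*+\sigma\mathbb B$. This gives
$$\|\bar y(z')-z'\|^2\le2t\,\mathbb E_\nu U\le(\|x^*-z'\|+\sigma)^2+2t\Lambda(\sigma).$$
Thus $\|\bar y(z')-z'\|\le\|x^*-z'\|+2\sigma$. For every value of $\xi_j$, it follows that
$$\|y_j-z\|\le\|x^*-z\|+5\sigma.\tag{6}$$

**The recursion.** Define
$$\ell(y)=\varphi(m)+\langle\nabla\varphi(m),y-m\rangle+\tfrac\mu2\|y\|^2 .$$
Since $z=-\nabla\varphi(m)/\mu$, this is $\frac\mu2\|y-z\|^2$ plus a constant. Convexity of $\varphi$ gives $\ell(x^*)\le f^*$. By (6) and $\|x^*-z\|\le2+G/\mu$,
$$\ell(y_j)\le f^*+5\sigma(2\mu+G)+\tfrac{25}2\mu\sigma^2\le f^*+\varepsilon/4 .$$

Put $q_0=0$, $q_j=(1-\beta_j)q_{j-1}+\beta_j\|y_j\|^2$, and $F_j=\varphi(m_j)+\frac\mu2q_j$. Then $F_M=F(w)$. The function $\varphi$ is $L$-smooth and $\|y_j-m\|\le2$, so
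$$F_j\le(1-\beta_j)F_{j-1}+\beta_j\ell(y_j)+2L\beta_j^2 .$$
Hence $E_j=F_j-f^*-\varepsilon/4$ satisfies $E_j\le(1-\beta_j)E_{j-1}+2L\beta_j^2$. Starting from $\beta_1=1$, induction gives $E_j\le8L/(j+1)$. Therefore $F(w)\le f^*+\varepsilon/2$. ∎

### B.2 Proof of Theorem 2

Let $q(d)=\langle\nabla f(m),d\rangle+\frac L2\|d\|^2$. For every $d$,
$$\sum_jw_j\,q\Big(d+\frac{y_j-m}k\Big)=q(d)+\frac{L}{2k^2}\mathrm{Var}(w).$$
After $k$ greedy steps, smoothness therefore gives
$$f(x)\le f(m)+\frac L{2k}\mathrm{Var}(w)=F(w)+\frac12\Big(\frac Lk-\mu\Big)\mathrm{Var}(w).$$
The cost bound follows from $0\le\mathrm{Var}(w)\le1$ and Theorem 1.

The output is an average of $k$ candidates. Replacing each by a point of $\mathcal D$ within distance $\varepsilon$ and applying (2) gives the distance bound. ∎

### B.3 Proof of Lemma 1

Let $\Psi=Q+c\pi$, and let $\Psi_0<c$ be its initial value. If $\{v_j:j\in S\}$ has rank greater than $k$, then $\pi(\Gamma\mathbf 1_S)\to1$ as $\Gamma\to\infty$. Fix $\Gamma>\max_j\gamma_j$ such that
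$$c\,\pi(\Gamma\mathbf 1_S)>\Psi_0\quad\text{for all such }S.\tag{7}$$
We move $\gamma$ to $\{0,\Gamma\}^M$ without increasing $\Psi$.

First drop the constraint $a\ge0$ from the definition of $Q$. The resulting ridge problem has solution and value
$$a_j^0=\gamma_jv_j^\top(I+A)^{-1}b,\qquad Q^0=b^\top(I+A)^{-1}b=\frac{\det(I+A+bb^\top)}{\det(I+A)}-1 .$$
If $e_l(A)$ is the $l$-th elementary symmetric polynomial of the eigenvalues of $A$, then also
$$\pi=\frac{\sum_{l>k}e_l(A)}{\det(I+A)} .$$
Each $\gamma_j$ multiplies a matrix of rank at most one. Both determinants and all the $e_l(A)$ are therefore affine in $\gamma_j$. So $Q^0+c\pi$, as a function of one coordinate, is a ratio of affine functions with positive denominator. In particular, **it is monotone in that coordinate**.

Let $a$ be the minimizer defining $Q(\gamma)$. While $\gamma\notin\{0,\Gamma\}^M$, apply one of two steps.

*Deletion.* If $a_j=0<\gamma_j$ for some $j$, set $\gamma_j=0$. This leaves $Q$ unchanged. No eigenvalue of $A$ increases, so $\pi$ does not increase.

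*Motion.* Otherwise $a$ is positive on the support of $\gamma$, so $a=a^0$ and $Q=Q^0$. Choose $j$ with $0<\gamma_j<\Gamma$, and move $\gamma_j$ in a direction in which $Q^0+c\pi$ does not increase. Stop when $\gamma_j$ reaches $0$ or $\Gamma$, or when a coordinate of $a^0$ on the support first vanishes. By continuity $a^0\ge0$ throughout. Hence $Q=Q^0$ throughout, and $\Psi$ does not increase.

No step enlarges the support or the set of coordinates in $(0,\Gamma)$. A deletion shrinks the former. A motion shrinks the latter or is followed by a deletion. After at most $3M$ steps we therefore reach $\gamma=\Gamma\mathbf 1_S$ with $\Psi\le\Psi_0$.

By (7), the vectors indexed by $S$ have rank at most $k$. Since $Q\le\Psi_0<c$, their cone contains a point at squared distance less than $c$ from $b$. Carathéodory's theorem for cones expresses that point using at most $k$ of them. ∎

### B.4 Proof of Theorem 3

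If $\mathrm{Var}(w)=0$, return $m$, which is itself a candidate. Otherwise work in an eigenbasis of $H$ and set
$$\chi=1+\frac1{2\kappa_{\rm eff}},\qquad\nu=\frac{\mu\,\mathrm{Var}(w)}\chi,\qquad d_j=y_j-m .$$
We apply Lemma 1 in $\mathbb R^{n+2}$ with $k=K(\kappa_{\rm eff})$ and
$$v_j=\Big(\frac{H^{1/2}d_j}{\sqrt\nu},\ \frac{\langle\nabla f(m),d_j\rangle}{\sqrt{\varepsilon\nu}},\ 1\Big),\qquad b=(0,0,1),\qquad\gamma=w,\qquad c=\frac\chi{1+\chi}.$$
Since $\sum_jw_jv_j=b$, the choice $a=w/2$ gives $Q(w)\le1/2$.

**Bounding $\pi$.** For $u\ge0$ and $\lambda>0$,
$$\frac u{1+u}\le\lambda u+(1-\sqrt\lambda)_+^2.\tag{8}$$
This is immediate for $\lambda\ge1$. For $\lambda<1$ it follows from $(1+u)^{-1}+\lambda(1+u)\ge2\sqrt\lambda$.

Let $\tau$ attain $\kappa_{\rm eff}$, and write $A=A(w)$. We have $A_{n+2,n+2}=1$ and $\sum_{i\le n}\mu A_{ii}/\lambda_i=\chi$. Also $((I+A)^{-1})_{ii}\ge1/(1+A_{ii})$. Applying (8) with $\lambda=\tau\mu/\lambda_i$ for $i\le n$ gives
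$$\mathbb EZ_w=\operatorname{tr}A(I+A)^{-1}\le\sum_{i=1}^{n+2}\frac{A_{ii}}{1+A_{ii}}\le\tau\chi+(\kappa_{\rm eff}-\tau)+\frac32\le\kappa_{\rm eff}+2 .$$
The last step uses $\tau\le\kappa_{\rm eff}$.

Put $N=\kappa_{\rm eff}+2$ and $l=\log(4N)$. Bernstein's inequality gives
$$\Pr\{Z_w>N+\sqrt{2Nl}+2l/3\}\le e^{-l}.$$
For $N\ge2$ we have $\sqrt{2Nl}+2l/3\le3\sqrt{Nl}$. Consequently
$$\pi(w)\le\frac1{4N}<\frac1{4\kappa_{\rm eff}+2}=1-\frac1{2c},$$
and $Q(w)+c\pi(w)<c$.

**The output.** The combination given by Lemma 1 is nonzero, because $c<1=\|b\|^2$. Normalize its coefficients to sum to one. This yields a vector $(v,1)$ and a convex combination $x=m+d$ of at most $k$ candidates.

The squared distance from $b$ to the ray through $(v,1)$ is $\|v\|^2/(1+\|v\|^2)$. It is less than $c$, so $\|v\|^2<\chi$. Equivalently,
$$d^\top Hd+\langle\nabla f(m),d\rangle^2/\varepsilon<\mu\,\mathrm{Var}(w).$$
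Using $u\le\varepsilon/2+u^2/(2\varepsilon)$ with $u=\langle\nabla f(m),d\rangle$, we obtain
$$f(x)\le f(m)+\frac\varepsilon2+\frac\mu2\mathrm{Var}(w)\le f^*+\varepsilon .$$
The distance bound follows from Theorem 1 and (2). ∎

### B.5 Proof of Corollary 1

Let $B=(\mu_rI-H)_+$, which has rank at most $r-1$. Take a $\sqrt{\varepsilon/\mu_r}$-net $\mathcal N$ of the unit ball of its range, with $|\mathcal N|\le(1+2\sqrt{\mu_r/\varepsilon})^{r-1}$. For $u\in\mathcal N$, put
$$f_u(x)=f(x)+\tfrac12(x-u)^\top B(x-u)\ge f(x).$$
For some $u$ we have $f_u(x^*)\le f^*+\varepsilon/2$.

The Hessian of $f_u$ has eigenvalues $\lambda_1,\dots,\lambda_{n-r}$ and $r$ copies of $\mu_r$. Replacing a minimizer $\tau$ of (5) by $\max(\tau,1)$ shows that its value of $\kappa_{\rm eff}$ is at most $\kappa_r+1$. Apply Theorem 3 to each $f_u$, with reference point $x^*$, accuracy $\varepsilon/2$ and failure probability $\zeta/|\mathcal N|$. Return the output with the least value of $f$. ∎

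## C Proofs of the lower bounds

Both proofs hide a random direction, in the manner of Nemirovski and Yudin (1983).

### C.1 Proof of Theorem 4

**The constraint.** Put $k=\lfloor\alpha\rfloor$ and
$$\nu=\min\Big\{\frac{\eta^2}2,\frac{k+1-\alpha}{(k+1)^2}\Big\},\qquad B=\lceil2/\nu\rceil,\qquad q=\lfloor n/B\rfloor,\qquad\rho_0=1/B .$$
Split $qB$ coordinates into $q$ blocks of size $B$. Form random sets by choosing one coordinate from each block. By Hoeffding's inequality, two such sets share more than $\nu q$ coordinates with probability at most $e^{-\nu^2q/2}$. Hence there are $N=\lfloor e^{\nu^2q/4}\rfloor$ sets with pairwise intersections at most $\nu q$. Let $\mathcal D$ consist of their indicator vectors divided by $\sqrt q$.

Every scenario requires $x\in\operatorname{conv}\mathcal D$. For each of the $qB$ coordinates $i$, a scenario of probability $\rho/q$ also requires $x_i\le0$. The remaining probability imposes nothing further.

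Thus $V(x)=\rho\,|\operatorname{supp}x|/q$ on $\operatorname{conv}\mathcal D$, and $V=1>\alpha\rho$ elsewhere. In particular $\mathcal X_\rho=\mathcal D$. Any $k+1$ of the sets have a union of size at least
$$(k+1)q-\binom{k+1}2\nu q>\alpha q .$$
So every $x\in\mathcal X_{\alpha\rho}$ is a convex combination of at most $k$ points of $\mathcal D$. These are unit vectors with nonnegative inner products, which gives
$$1/k\le\|x\|^2\le1.\tag{9}$$

**The objectives.** Let $C_0=\mathbb B$, and for $\theta\in\mathcal D$ let $C_\theta=\{y\in\mathbb B:\langle y,\theta\rangle\le\eta\}$. For $\theta\in\mathcal D\cup\{0\}$ define
$$f_\theta(x)=\frac\mu2\|x\|^2+(L-\mu)\max_{y\in C_\theta}\Big\{\langle x,y\rangle-\frac12\|y\|^2\Big\}.$$
The maximum is convex in $x$, and its gradient is the projection onto $C_\theta$. Hence $f_\theta$ satisfies Assumption 1. Moreover $f_0=\frac L2\|\cdot\|^2$ on $\mathbb B$, while $f_\theta(\theta)\le\mu/2+L\eta$.

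Let $\Pi$ be the projection onto $\mathbb B$. Say that $x$ *reveals* $\theta$ if $\langle\Pi x,\theta\rangle\ge\eta$. If it does not, then $f_\theta=f_0$ near $x$. If $x$ reveals $J$ points of $\mathcal D$, taking the inner product of $\Pi x$ with their sum gives $J\eta\le\sqrt{J+J^2\nu}$. Therefore $J\le2/\eta^2$.

**Indistinguishability.** Fix the algorithm's random bits, run it on $f_0$ for at most $T$ queries, and draw $\theta$ uniformly from $\mathcal D$. With probability at least $1-2(T+1)/(\eta^2N)$, neither a query nor the output $\hat x$ reveals $\theta$. The run on $f_\theta$ is then identical.

In that event, suppose $\hat x$ is within $\eta$ of some $x\in\mathcal X_{\alpha\rho}$. By convexity and (9),
$$f_\theta(\hat x)=f_0(\hat x)\ge\frac L{2k}-L\eta\ge f^*+\frac12\Big(\frac Lk-\mu\Big)-2L\eta .$$
Since $N=e^{\Omega(n)}$, averaging over the random bits and $\theta$ proves the theorem for sufficiently small $c$. ∎

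### C.2 Proof of Theorem 5

Write $\mu=\mu_r$. In an eigenbasis of $H$, write $x=(u,v)\in\mathbb R^{n-r}\times\mathbb R^r$. We build an instance in $2\mathbb B$ with score error $\delta/2$, then shrink it by a factor of two. Shrinking doubles the score error and divides costs by four. It therefore suffices to rule out outputs $\hat x$ with
$$\operatorname{dist}(\hat x,\mathcal X_{\alpha\rho})\le2\varepsilon,\qquad f(\hat x)\le f(x^*)+4\varepsilon.\tag{10}$$

**Step 1: an extremal simplex.** The function in (5) is continuously differentiable on $(0,\infty)$, decreases near $0$, and tends to infinity. Let $\tau>0$ minimize it, and put
$$s_i=\big(1-\sqrt{\tau\mu/\lambda_i}\big)_+,\qquad I=\{i\le n-r:s_i>0\},\qquad\omega_i=s_i(1-s_i)/\tau .$$
Stationarity says that $\sum_{i\in I}\omega_i=1$. Consequently
$$\kappa_r=\sum_{i\in I}s_i<|I|,\qquad\sum_{i\in I}(2s_i-s_i^2)=\kappa_r+\tau .$$

Let $S\subset I$. Suppose that $\sum_{i\in I}u_i\ge0$ and that $u_i\le-\omega_i$ for $i\in I\setminus S$. Since $\lambda_i=\tau\mu/(1-s_i)^2$ on $I$,
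$$\lambda_iu_i^2-2\mu u_i\ge\begin{cases}\lambda_i\omega_i^2+2\mu\omega_i=\frac\mu\tau(2s_i-s_i^2),&i\in I\setminus S,\\[2pt]-\mu^2/\lambda_i=\frac\mu\tau(2s_i-s_i^2-1),&i\in S.\end{cases}$$
Summing gives
$$\sum_{i\in I}\lambda_iu_i^2\ge\mu\Big(1+\frac{\kappa_r-|S|}\tau\Big).\tag{11}$$

**Step 2: the model.** Set
$$b=\eta/24,\qquad a=\sqrt{1+\eta/4},\qquad\pi_0=\eta\delta\,3^{-r}/60 .$$
Let $\mathcal N$ be a $1$-net of the unit sphere of $\mathbb R^r$, with $|\mathcal N|\le3^r$. Let $p^0$ be the law of $(e_i-\omega,\,bv)$, where $i$ has law $\omega$ and $v$ is independent and uniform on $\mathcal N$. For a unit vector $\theta\in\mathbb R^r$, put
$$x^*=(0,a\theta),\qquad p=(1-\pi_0)p^0+\pi_0\delta_{x^*}.$$
The support of $p$ lies in $2\mathbb B$.

**Step 3: the constraint.** Every scenario requires $\|x\|\le2$ and $\sum_{i\in I}u_i\ge0$. For each $i\in I$, a scenario of probability $\rho$ also requires
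$$u_i+\omega_i\le\omega_i(\langle\theta,v\rangle+b).\tag{12}$$
One more scenario of probability $\rho$ requires $\langle\theta,v\rangle\le b$. The remaining probability imposes nothing further. This is a valid law because $|I|+1\le n$.

Each point of the support violates exactly one of these $|I|+1$ scenarios. Thus $\mathcal D\subset\mathcal X_\rho$.

Suppose $x\in\mathcal X_{\alpha\rho}$ and $\langle\theta,v\rangle\le2b$. Since $\alpha<|I|<n$, we have $\alpha\rho<1$, so the constraints common to all scenarios hold. By (12), $u_i\le-(1-3b)\omega_i$ for all but at most $\lfloor\alpha\rfloor\le(1-\eta)\kappa_r$ indices. Apply (11) to $u/(1-3b)$ and use $\tau\le\kappa_r$:
$$2f(x)\ge\mu(1-3b)^2(1+\eta)\ge\mu(1+\eta/2).$$
Since $2f(x^*)\le\mu a^2$, we conclude that
$$f(x)\ge f(x^*)+\mu\eta/8.\tag{13}$$
This applies to every point in the support of $p^0$. Hence $x^*$ is the minimizer on $\mathcal D$, and $\Lambda\le\log(1/\pi_0)$ as claimed.

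**Step 4: the score hides $x^*$.** Call $z=(z_u,z_v)$ *revealing* if $a\langle\theta,z_v\rangle>b\|z_v\|/2$. Up to a common factor, the likelihood of $x$ at noise level $t$ is
$$W(x)=\exp\big((\langle x,z\rangle-\|x\|^2/2)/t\big).$$
Under $p^0$, the first component has mean zero and second moment at most one. Also, some $v\in\mathcal N$ has $\langle v,z_v\rangle\ge\|z_v\|/2$. Independence and Jensen's inequality give
$$\mathbb E_{p^0}W\ge3^{-r}\exp\Big(\frac{b\|z_v\|-1-b^2}{2t}\Big).$$

If $z$ is not revealing, the posterior probability of $x^*$ is therefore at most $2\pi_03^re^{-\Delta/t}$, where $\Delta=(a^2-1-b^2)/2\ge\eta/10$. The posterior means under $p$ and $p^0$ differ by at most four times this probability. Thus, for every $t>0$,
$$\|\nabla\log p_t(z)-\nabla\log p_t^0(z)\|\le8\pi_03^r\frac{e^{-\Delta/t}}t\le\frac{8\pi_03^r}{e\Delta}\le\frac\delta2 .$$
Define $\hat s$ to be $\nabla\log p_t^0$ at nonrevealing points and $\nabla\log p_t$ elsewhere. It has the required accuracy.

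**Step 5: indistinguishability.** Fix the random bits and run the algorithm on $\nabla\log p_t^0$. Its queries and output do not depend on $\theta$. Draw $\theta$ uniformly from the sphere.

For a unit vector $e$ and $c\in(0,1)$, we have $\Pr\{\langle\theta,e\rangle\ge c\}\le e^{-rc^2/2}$ (Ball, 1997, Lemma 2.2). So a fixed point is revealing with probability at most
$$e^{-rb^2/(8a^2)}\le e^{-\eta^2r/6000}.$$
Except with probability $(T+1)e^{-\eta^2r/6000}$, neither a query nor the output $\hat x$ is revealing, and the run on $\hat s$ is identical.

In that event, suppose $\hat x$ is within $2\varepsilon\le b/2$ of some $x=(u,v)\in\mathcal X_{\alpha\rho}$. Then $\|\hat x\|\le3$, so $\langle\theta,v\rangle\le3b/2+b/2=2b$. By (13) and convexity,
$$f(\hat x)\ge f(x^*)+\mu\eta/8-4\lambda_1\varepsilon>f(x^*)+4\varepsilon .$$
Hence (10) fails. Averaging over the random bits and $\theta$ gives the required instance. ∎

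### C.3 Proof of Corollary 2

If $\alpha<\lceil\kappa\rceil$, then $\lfloor\alpha\rfloor<\kappa$, so $L/\lfloor\alpha\rfloor-\mu>0$. Part 1 follows from Theorem 2 and from Theorem 4 with $\eta=\varepsilon$ sufficiently small.

For part 2, Theorem 3 gives the upper bound. For the lower bound, choose $r=\omega(\log n)$ with $r<n$ and $\mu_r=1+o(1)$. Let $\tau$ minimize (5). Substituting $\mu_r\max(\tau,1)$ into the definition of $\kappa_{\rm eff}$ gives
$$\kappa_{\rm eff}\le\mu_r(\kappa_r+1).$$
Thus $\kappa_r\ge(1-o(1))\kappa_{\rm eff}$.

For every fixed $\eta\in(0,1/2)$, Theorem 5 now applies to $\alpha=(1-2\eta)\kappa_{\rm eff}$ for large $n$, at an inverse-polynomial accuracy. It shows that polynomially many calls succeed with probability $o(1)$. ∎
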